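# Set-Oriented UML Artifact Models over Tree-Shaped Diagrams Are Verifiable Without Cardinality Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Verification of UML artifact-centric process models is known to be decidable when every artifact is linked to boundedly many objects, shares only read-only data, and navigates from itself in one direction. We show that these conditions can all be dropped for *set-oriented* models. Their class diagram is a tree of one-to-many associations, objects keep their owner, and attributes have finite domains. Their tasks cannot bound the size of a nonempty collection from above, and never read and write the same shared data in one step. For such models, every property in first-order logic with the temporal operators EX and EF, including artifact termination, can be effectively rewritten into a first-order query on the current snapshot. For diagrams of fixed height $h$, verification is complete for the fast-growing class $\mathbf F_{\Omega_h}$, where $\Omega_h$ is a tower of $h$ omegas. Termination becomes undecidable if the read/write discipline, the fixed owners or the tree shape is given up, or if any new first-order test is added together with its negation.

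## 1 Introduction

An artifact-centric process model describes business objects together with the tasks that make them evolve. Its basic correctness requirement is *artifact termination*: whatever has happened so far, each artifact can still complete its lifecycle.

Calvanese, Montali, Estañol and Teniente [1] asked which restrictions, visible to a modeler in UML and OCL, make such requirements decidable. They identified four:

1. Artifacts are linked to boundedly many objects.
2. Artifacts share only read-only objects.
3. Queries navigate from the current artifact.
4. No association is navigated back and forth.

They showed that relaxing these conditions leads to undecidability, and left open how reads and writes may interact more freely without losing decidability.

The restrictions exclude the pattern that motivates much of artifact-centric modeling [7]. An order has any number of lines, the lines react to the order, and the order waits until *all* its lines have been shipped. This looks like a counter with a zero test.

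However, a counter machine must also remove *exactly one* unit, whereas business tasks often say "ship some of the picked lines" or "cancel all pending orders". We show that, on tree-shaped diagrams with finite-domain attributes, this difference determines decidability. We define *set-oriented* models, which need not satisfy any of the four restrictions, and prove three results.

- **Rewriting** (Theorem 4.6). Every formula of first-order logic with EX and EF is effectively equivalent to a first-order query. Verification is therefore decidable, even for all initial databases at once. For a fixed model and property, its data complexity is in $\mathrm{AC}^0$.
- **Complexity** (Theorem 4.7). For diagrams of fixed height $h\ge1$, both verification and termination are $\mathbf F_{\Omega_h}$-complete.
- **Limits** (Theorem 4.8). Each of six relaxations makes verification undecidable. In particular, no new first-order test can be added together with its negation.

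The main obstacle is negation. Well-quasi-order methods compute the predecessors of upward-closed sets, but the snapshots in which an artifact *cannot* terminate do not form such a set. We show that every first-order set of snapshots is obtained from an upward-closed set by forgetting an annotation that protects boundedly many objects per collection from duplication.

Section 2 defines the models and Section 3 gives an example. Section 4 contains the results and their proofs. Sections 5 and 6 discuss related work and conclude.

## 2 The Set-Oriented Framework

As in [1], data are described by a class diagram and services by operation contracts. We represent finite-state lifecycles and activity diagrams by attributes. A model thus consists of a class diagram and a finite set of tasks.

**Class diagrams.** The classes form a finite tree, whose height is the *height* of the model. The root class is $\mathsf{Sys}$. Every other class $C$ is linked to its parent class by an association with multiplicity $1$ at the parent and $*$ at $C$. Both roles are navigable.

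Each class has finitely many attributes of its own, each with a finite domain. An attribute may, for instance, hold a lifecycle state or a reference into a fixed read-only catalogue.

A *snapshot* is a finite tree of objects with attribute values. Its root is the only $\mathsf{Sys}$-object. The parent, or *owner*, of a $C$-object belongs to the parent class of $C$.

**Queries.** A query is evaluated at an object and has the form

$$\psi ::= \mathsf{true}\mid a=v\mid P\mid\neg\psi\mid\psi\wedge\psi\mid\langle\uparrow\rangle\psi\mid\langle C\rangle\psi .$$

Here $a=v$ tests an attribute, and $P$ tests membership in a set-valued parameter. The query $\langle\uparrow\rangle\psi$ says that the owner satisfies $\psi$, and $\langle C\rangle\psi$ says that some child of class $C$ does.

A *precondition* is a query that may also use $\langle C\rangle_{\ge n}\psi$ ("at least $n$ such children") under an even number of negations.

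A *path* is a sequence of steps $\uparrow$ (go to the owner), $C$ (go to the children of class $C$) and $\psi?$ (keep the objects that satisfy the query $\psi$).

These constructs express the OCL operations `exists`, `forAll`, `isEmpty` and `select`. They also express `allInstances`, by climbing to the root and descending.

**Tasks.** A task has a class $A$, finitely many parameters, a precondition, and a list of well-typed *effects* of the forms

$$\pi: a:=v,\qquad \pi:\mathbf{new}\ C(\vec v),\qquad \pi:\mathbf{delete},$$

where $\pi$ is a path.

To *fire* the task, choose one $A$-object $x$. For each parameter, choose a subset of the subtree of $x$. The precondition must hold at $x$. The *targets* of an effect are the objects that its path reaches from $x$ in the current snapshot. The effects are then applied in three stages:

1. The assignments are performed in the listed order.
2. Each creation effect adds exactly one fresh child, with values $\vec v$, to each of its targets.
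3. The targets of deletions are removed with their subtrees. The root is never a target of a deletion.

We write $T\to T'$ for one firing. Firings interleave freely, and an object never changes its owner.

**Reads and writes.** A part of a task is *external* if it lies in the scope of $\langle\uparrow\rangle$ or follows a step $\uparrow$ in a path. An effect is *shared* if its path has a step $\uparrow$, and *local* otherwise. A model is *set-oriented* if every task $\tau$ satisfies the following two conditions.

- **(S1)** Every shared effect is an assignment. The attribute that it assigns is neither tested in $\tau$ nor assigned by another effect of $\tau$.
- **(S2)** No external part of $\tau$ mentions a parameter, an attribute assigned by a local effect of $\tau$, a class that $\tau$ creates, or the class of the targets of a deletion in $\tau$.

Both conditions are syntactic and concern one task at a time. A task may atomically test and update the objects that it owns. A shared attribute may be written by some tasks and read by others.

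## 3 Example

Consider a shop whose diagram is the chain $\mathsf{Sys}$, $\mathsf{Customer}$, $\mathsf{Order}$, $\mathsf{Line}$. Customers have Boolean attributes *due* and *blocked*. An order is *open*, *placed* or *closed*, and a line is *pending*, *picked* or *shipped*. The table omits empty paths and obvious attribute names.

| Task | Class | Precondition | Effects |
|---|---|---|---|
| Register | Sys | true | new Customer(false, false) |
| NewOrder | Customer | ¬blocked | new Order(open) |
| AddLine | Order | open | new Line(pending) |
| Submit | Order | open ∧ ⟨Line⟩true | state := placed |
| Pick | Line | pending ∧ ⟨↑⟩(placed ∧ ⟨↑⟩¬blocked) | status := picked |
| Ship(P) | Order | placed ∧ ⟨Line⟩(P ∧ picked) | Line (P ∧ picked)?: status := shipped; ↑: due := true |
| Close | Order | placed ∧ ¬⟨Line⟩¬shipped | state := closed |
| Block | Customer | due | blocked := true |
| Pay | Customer | ¬⟨Order⟩placed | due := false; blocked := false |

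The associations are unbounded, those between customers, orders and lines are navigated both ways, and orders update a customer that they share. The model is nevertheless set-oriented. Ship does not test *due*, and the external part of Pick does not test the status of lines.

Termination fails in this model. If one line of an order is shipped, another is pending, and the customer is then blocked, the order and the customer wait for each other forever. More precisely, a placed order can still be closed if and only if it has no pending line or its customer is not blocked.

A temporal property has thus become a plain query. Theorem 4.6 shows that such a query always exists and can be computed.

## 4 Verification of Set-Oriented Models

After fixing the logic and the results that we import, we develop two tools: definable sets and covers. We then prove decidability, determine the complexity, and examine relaxations of the framework.

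### 4.1 Verification Logic

The logic FO(EX, EF) is given by

$$\varphi ::= C(x)\mid a(x)=v\mid \mathit{owns}(x,y)\mid x=y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x.\varphi\mid \mathrm{EX}\,\varphi\mid\mathrm{EF}\,\varphi .$$

Quantifiers range over the current snapshot. The formula $\mathrm{EX}\,\varphi$ holds if $\varphi$ holds after some firing, and $\mathrm{EF}\,\varphi$ holds if $\varphi$ holds after some finite, possibly empty, sequence of firings. Variables keep their values over time, and an atom that mentions a deleted object is false. Unlike tasks, properties may compare objects and count up to any constant.

Let $\mathrm{AG}=\neg\mathrm{EF}\neg$. For designated artifact classes $A$ with terminal states $\mathit{term}_A$, the termination property of [1] is

$$\mathrm{AG}\bigwedge_A\forall x.\big(A(x)\to\mathrm{EF}\,\mathit{term}_A(x)\big).$$

The *verification problem* takes a model and a closed formula. It asks whether the formula holds in a given snapshot, or in all snapshots that satisfy a given first-order sentence.

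### 4.2 Nested Counter Systems

Trees are finite, rooted, unordered and labelled by letters of a finite alphabet. The size $|S|$ of a tree $S$ is its number of nodes.

A tree $S$ *embeds* into $S'$, written $S\sqsubseteq S'$, if it is isomorphic to the result of removing some proper subtrees from $S'$. A sequence is *bad* for a quasi-order if no member is below a later one. By Higman's lemma [19] and induction on the height, $\sqsubseteq$-bad sequences of trees of bounded height are finite.

A *nested reset counter system* of order $h$ [8] is a finite set of rules on trees of height at most $h$. A rule picks a path $v_0,\dots,v_i$ that starts at the root and has prescribed labels, and relabels it. It may also do one of the following:

- append a prescribed chain of new nodes below $v_i$;
- remove the subtree of a prescribed $v_j$ with $j\ge1$;
- remove the subtrees of all children of $v_i$ that have a prescribed label.

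*Coverability* asks whether a given tree can reach a tree into which a given target embeds.

Let $\Omega_1=\omega$ and $\Omega_{h+1}=\omega^{\Omega_h}$. Let $F_\alpha$ denote the fast-growing functions and $\mathscr F_{<\alpha}$ the extended Grzegorczyk classes. The class $\mathbf F_\alpha$ contains the problems solvable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. For $\alpha\ge\omega$, applying a primitive recursive function to this time bound does not change the class [11].

We use two results of Balasubramanian and Schmidt [8]: their main theorem, and a coarse form of their length function theorem. Both hold for every fixed $h\ge1$, and both are needed only in Section 4.6.

- **(F1)** Coverability for nested reset counter systems of order $h$ is $\mathbf F_{\Omega_h}$-complete.
- **(F2)** For every increasing primitive recursive $g$ there is $p\in\mathscr F_{<\Omega_h}$ with the following property. If $S_0,S_1,\dots$ is a $\sqsubseteq$-bad sequence of trees of height at most $h$ over at most $n$ letters, and $|S_i|\le g^i(n)$ for all $i$, then its length is at most $F_{\Omega_h}(p(n))$.

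### 4.3 Definable Sets

From now on all trees have height at most $h$. In a snapshot, the letter of an object consists of its class and attribute values.

For $t\ge1$, the *$t$-type* of a node is defined from the leaves upwards. It consists of the letter of the node and, for each $t$-type $\sigma$, the number of children of type $\sigma$, truncated at $t$. The type of a tree is that of its root. There are finitely many $t$-types.

A set of trees is *$t$-definable* if membership depends only on the $t$-type, and *definable* if it is $t$-definable for some $t$. We represent it by $t$ and a list of types.

A *projection* $\rho$ maps each letter either to a letter of another alphabet or to "erase". It acts on a tree whose root is not erased by removing the subtrees of erased nodes and relabelling the rest.

The following facts are standard in substance (see, e.g., [17]). We include a proof to account for erasing.

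**Lemma 4.1.** *Definable sets are closed under Boolean operations and under images and inverse images of projections. They are exactly the sets defined by first-order sentences. One can test a definable set for emptiness and compute a member if there is one. All these constructions take primitive recursive time.*

*Proof.* A $t$-definable set is $s$-definable for every $s\ge t$, which gives the Boolean operations. A tree of a given type is built from the counts that the type records. By induction, the $t$-type of $T$ determines that of $\rho(T)$, which gives inverse images.

For images, let $N$ be the number of $t$-types over the source alphabet, and let $s=tN$. We claim that if $U$ has the $s$-type of $\rho(T)$, then $U=\rho(T')$ for some $T'$ with the $t$-type of $T$. The proof is by induction on the height.

Fix an $s$-type $\sigma$. Let $c_1,\dots,c_m$ be the non-erased children of the root of $T$ whose projections have type $\sigma$. Let $d_1,\dots,d_{m'}$ be the children of the root of $U$ that have type $\sigma$. Then $m=m'$, or both are at least $s$.

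We give each $d_j$ a partner $c_i$ so that every $t$-type occurs equally often, up to $t$, in the list of partners and in the list $c_1,\dots,c_m$. If $m=m'$, take a bijection. Otherwise, first use at most $tN$ of the $d_j$ to reproduce the truncated counts. Give all remaining $d_j$ a partner whose $t$-type occurs at least $t$ times, which exists because $m\ge tN$.

Apply the induction hypothesis to each $d_j$ and its partner, and keep the root letter and the erased children of $T$. This yields $T'$. Hence the image of a $t$-definable set is $s$-definable. It is computed by projecting the $s$-types of that set.

Every type is described by a first-order sentence, again by induction. Conversely, encode the values of free variables as marks in the letters. Atomic formulas and the condition that a mark occurs exactly once are $2$-definable, and existential quantification is a projection. ∎

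### 4.4 Covers

A tree is *$k$-flagged* if its letters declare each node *pinned* or *free*, and every node has at most $k$ pinned children.

A firing between $k$-flagged snapshots is an ordinary firing in which surviving objects keep their flags and new objects receive arbitrary flags. We write $\mathrm{Pre}(X)$ and $\mathrm{Pre}^*(X)$ for the snapshots that reach $X$ in one firing and in finitely many firings. We write $\mathrm{Pre}_k$ and $\mathrm{Pre}_k^*$ for the $k$-flagged versions.

A *cover* $\gamma:T'\to T$ is a map on nodes that preserves the root, the parents and the letters, flags included. In addition, for every node $u$ of $T'$:

- $\gamma$ maps the children of $u$ *onto* the children of $\gamma(u)$;
- $\gamma$ is injective on the pinned children of $u$.

We write $T\preceq T'$ if such a cover exists. This is a quasi-order. Intuitively, $T'$ arises from $T$ by duplicating subtrees whose roots are free.

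**Lemma 4.2.** *If $X$ is a definable set of snapshots, so is $\mathrm{Pre}(X)$, and likewise for $\mathrm{Pre}_k$ on $k$-flagged snapshots. For every flagged tree $T$, the set $\{T' : T\preceq T'\}$ is definable. These sets are computable in primitive recursive time.*

*Proof.* Represent a firing by one tree that contains the objects of both snapshots. Label each object with its letters before and after the firing, using a special symbol when it is absent. Also record the task, the chosen object, the parameters, and the effect that created each new object.

Queries and paths translate into first-order formulas, so the set $\mathit{Step}$ of these trees is first-order definable. For the two evident projections,

$$\mathrm{Pre}(X)=\rho_{\rm before}\big(\mathit{Step}\cap\rho_{\rm after}^{-1}(X)\big).$$

The flagged case is the same.

A cover of $T$ can be viewed as a tree labelled by nodes of $T$ and subject to first-order conditions. Projecting each label to its letter gives $\{T':T\preceq T'\}$. Lemma 4.1 completes the proof. ∎

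The next lemma is a copycat argument in the style of [12, 13]. It is the only place where (S1) and (S2) are used.

**Lemma 4.3.** *In a set-oriented model, let $T\preceq T'$ and $T\to T_1$, where all three snapshots are $k$-flagged. Then $T'\to^*T_1'$ through $k$-flagged snapshots, for some $T_1'\succeq T_1$.*

*Proof.* Let $\gamma:T'\to T$ be a cover, and let the firing be that of task $\tau$ at $x$. Let $x_1,\dots,x_m$ be the preimages of $x$. They have the same depth, so their subtrees are disjoint. We fire $\tau$ at $x_1,\dots,x_m$ in turn. At $x_i$, each parameter $P$ is interpreted as the part of $\gamma^{-1}(P)$ that lies in the subtree of $x_i$.

*Evaluation in $T'$.* First interpret $P$ as the whole of $\gamma^{-1}(P)$. By induction on queries, a query holds at $u$ if and only if it holds at $\gamma(u)$. The case $\langle C\rangle\psi$ uses surjectivity on children. The same induction, in negation normal form, shows that a precondition true at $\gamma(u)$ is true at $u$.

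A walk along a path in $T'$ is mapped to such a walk in $T$. Conversely, a walk from $x$ to $\gamma(u)$ can be lifted backwards from $u$. A downward step is undone by taking the parent, and an upward step by surjectivity. The lifted walk starts at some $x_i$. Hence, for every effect:

$$u\text{ is a target from some }x_i\text{ in }T'\iff\gamma(u)\text{ is a target from }x\text{ in }T.\tag{1}$$

By (S2), the evaluation from $x_i$ tests parameters only inside the subtree of $x_i$. Restricting them to that subtree therefore changes nothing.

*Earlier firings do not interfere.* Fix $i$, and consider the snapshot after the first $i-1$ firings. Let $W$ consist of all objects of $T'$ except those that lie, in the subtree of some $x_j$ with $j<i$, at or below an object of a class targeted by a deletion of $\tau$.

All objects of $W$ are still present, and they retain the values of the attributes that $\tau$ does not assign. The set $W$ is closed under owners. If $C$ is neither created by $\tau$ nor targeted by its deletions, then the $C$-children of an object of $W$ are the same as in $T'$ and belong to $W$. By (S1) and (S2), every external part of $\tau$ therefore evaluates on $W$ as it does in $T'$.

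The subtree of $x_i$ is contained in $W$. It is unchanged except for attributes assigned by shared effects, which $\tau$ never tests. So the precondition holds at $x_i$, and every effect has the same targets as in $T'$.

*The result is a cover.* Extend $\gamma$ to new objects: map the object that an effect creates below $u$ to the object that the same effect creates below $\gamma(u)$, and give it the same flag.

Creations and deletions are local, so an object $u$ can be their target only in the firing whose subtree contains $u$. By (1), $u$ survives exactly when $\gamma(u)$ does, and their new children correspond bijectively. Likewise, $u$ receives the same list of local assignments as $\gamma(u)$.

A shared assignment may reach $u$ several times. It always stores the same value, no other effect assigns that attribute, and by (1) it reaches $u$ exactly when it reaches $\gamma(u)$. Thus $\gamma$ is a cover from the final snapshot $T_1'$ to $T_1$.

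Finally, consider the intermediate snapshots. An object of $T'$ outside the subtrees of the $x_i$ can only lose children. An object $u$ inside them has as many pinned children as $\gamma(u)$ has in $T$ or in $T_1$. New objects have no children. So all these snapshots are $k$-flagged. ∎

Higman's lemma does not apply directly to covers, because a cover must account for *every* child in the larger tree. We reduce covers to embeddings by also recording which trees lie above no free child, using $\omega$-labels as in [18]. For Section 4.6, it matters that the reduction preserves the height bound and that its alphabet does not depend on $k$.

**Lemma 4.4.** *For every flagged alphabet $\Sigma$ there is an alphabet $\Gamma$ with at most $3^h(|\Sigma|+1)$ letters such that the following holds. For each $k$ there is a map $e$ from $k$-flagged trees over $\Sigma$ to trees over $\Gamma$, both of height at most $h$, such that $e(T)\sqsubseteq e(T')$ implies $T\preceq T'$. The map is primitive recursive in $T,k,\Sigma,h$. In particular, $\preceq$-bad sequences of $k$-flagged trees are finite.*

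*Proof.* We first encode types as trees. If the $t$-type $\sigma$ has letter $\ell$, then $\mathit{code}(\sigma)$ has root letter $(\ell,1)$. A child type $\delta$ with count $c<t$ contributes $c$ copies of $\mathit{code}(\delta)$. A child type with count $t$ contributes one copy, whose root is marked $\omega$ instead of $1$.

*Claim.* Let $\sigma$ be a $t$-type and $\sigma'$ a $t'$-type. If $\mathit{code}(\sigma)\sqsubseteq\mathit{code}(\sigma')$, then every tree $S$ of type $\sigma$ embeds into some tree of type $\sigma'$.

We argue by induction on the height. The embedding assigns each child subtree of $S$ to a child of the root of $\mathit{code}(\sigma')$, and a child marked $1$ receives at most one subtree. By induction, each subtree embeds into a tree of the type to which it is assigned. Place these trees below a root with the letter of $\sigma'$. Add one tree of the appropriate type for each unused child marked $1$, and $t'$ such trees for each child marked $\omega$. The result has type $\sigma'$, which proves the claim.

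We now define $e_j$ on trees of height at most $j$, with values over an alphabet $\Gamma_j$. Let $\Gamma_0=\Sigma$ and $e_0(T)=T$. For $j\ge1$, let

$$\Gamma_j=\Gamma_{j-1}\cup\{\#\}\cup(\Gamma_{j-1}\times\{1,\omega\}).$$

Let $Z_T$ be the set of trees of height at most $j-1$ over $\Gamma_{j-1}$ into which no $e_{j-1}(c)$ embeds, where $c$ ranges over the free child subtrees of $T$. This set is downward closed under $\sqsubseteq$. It is first-order definable, so Lemma 4.1 gives a list of types for it.

The tree $e_j(T)$ has the root letter of $T$ and three groups of child subtrees:

1. $e_{j-1}(c)$ for every child subtree $c$ of $T$;
2. $k-n$ leaves labelled $\#$, where $n$ is the number of pinned children of the root of $T$;
3. $\mathit{code}(\sigma)$ for every type $\sigma$ in the list for $Z_T$.

Suppose that $e_j(T)\sqsubseteq e_j(T')$. The three groups have disjoint root letters, so the embedding respects them.

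By induction, the first group gives a flag-preserving injection $\iota$ from the child subtrees of $T$ to those of $T'$, with $c\preceq\iota(c)$. The second group shows that $T'$ has no more pinned children than $T$. So every child outside the image of $\iota$ is free.

By the claim and downward closure, the third group gives $Z_T\subseteq Z_{T'}$. For a free child $c'$ of $T'$, the tree $e_{j-1}(c')$ lies outside $Z_{T'}$, hence outside $Z_T$. So some free child $c$ of $T$ satisfies $e_{j-1}(c)\sqsubseteq e_{j-1}(c')$, and thus $c\preceq c'$.

Map each $\iota(c)$ to $c$, and each remaining $c'$ to such a $c$. This gives a cover. Take $e=e_h$ and $\Gamma=\Gamma_h$. ∎

### 4.5 Set-Oriented Models

We can now compute the predecessors of an arbitrary definable set.

**Lemma 4.5.** *In a set-oriented model, if $X$ is a definable set of snapshots, then $\mathrm{Pre}^*(X)$ is definable and can be computed.*

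*Proof.* Let $X$ be $t$-definable, let $N$ be the number of $t$-types, and put $k=tN$. In this proof, types ignore flags.

Call a non-root object *abundant* if its owner has at least $t$ children of its $t$-type. Let $\widehat X$ be the set of $k$-flagged snapshots whose underlying snapshot is in $X$ and whose free non-root objects are all abundant. This set is first-order definable.

*Step 1: $\mathrm{Pre}^*(X)$ is obtained from $\mathrm{Pre}_k^*(\widehat X)$ by forgetting flags.* A flagged run is in particular a run.

Conversely, take a run that ends in $T\in X$. Pin the non-root objects of $T$ that are not abundant in $T$. Declare all other objects of the run free, including those deleted along the way. In $T$, every object has at most $k$ pinned children. Every pinned object survives until $T$ under the same owner, so this bound holds throughout the run. The flagged run ends in $\widehat X$.

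*Step 2: $\widehat X$ is upward closed under $\preceq$.* Let $\gamma:T'\to T$ be a cover with $T\in\widehat X$. We show, from the leaves upwards, that $u$ and $\gamma(u)$ have the same $t$-type.

For each type $\sigma$, the induction hypothesis shows that $\gamma$ maps the $\sigma$-children of $u$ onto those of $\gamma(u)$. If the latter are all pinned, this map is a bijection. Otherwise one of them is free, hence abundant, and both sets have at least $t$ members. So the truncated counts agree.

Hence the snapshot underlying $T'$ is in $X$. The same count shows that the free non-root objects of $T'$ are abundant. So $T'\in\widehat X$.

By Lemma 4.3 and induction on the length of runs, $\mathrm{Pre}_k^*(\widehat X)$ is upward closed as well.

*Step 3: backward search.* We use the standard saturation procedure [16]. Maintain a list $L$ of $k$-flagged snapshots, initially empty, and let $K$ be its upward closure under $\preceq$. While the set

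$$\big(\widehat X\cup\mathrm{Pre}_k(K)\big)\setminus K$$

is nonempty, append one of its members to $L$. Lemmas 4.1 and 4.2 make each round effective.

The list is $\preceq$-bad, so the procedure stops by Lemma 4.4. By Step 2, the inclusion $K\subseteq\mathrm{Pre}_k^*(\widehat X)$ is an invariant. At the end, $K$ contains both $\widehat X$ and $\mathrm{Pre}_k(K)$, so $K=\mathrm{Pre}_k^*(\widehat X)$.

The set $K$ is definable, and forgetting flags is a projection. Step 1 and Lemma 4.1 complete the proof. ∎

This yields the main result.

**Theorem 4.6.** *Given a set-oriented model and a formula $\varphi(\vec x)$ of FO(EX, EF), one can compute a first-order formula $\varphi^\circ(\vec x)$ that is equivalent to $\varphi$ on every snapshot, for all objects $\vec x$ of that snapshot. In particular, verification and termination are decidable for set-oriented models.*

*Proof.* For each variable of $\varphi$, give every class a Boolean attribute that marks the value of that variable. Tasks neither test nor assign marks, and new objects are unmarked. The model remains set-oriented.

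Call a snapshot *proper* if each mark occurs at most once. An absent mark stands for a deleted object. Firings preserve properness.

For each subformula, we compute the set of proper snapshots that satisfy it. Atoms and Boolean connectives are handled by Lemma 4.1. For $\exists x$, we require the mark of $x$ to be present, project it away, and take the inverse image. For EX we use Lemma 4.2, and for EF we use Lemma 4.5. After each operation we intersect with the set of proper snapshots.

The final set is defined by a first-order sentence. In it, replace "$y$ carries the mark of $x$" by $y=x$ if $x$ is free in $\varphi$, and by false otherwise. This gives $\varphi^\circ$. Both forms of the verification problem are then decided by Lemma 4.1. ∎

For a fixed model and property, $\varphi^\circ$ is a fixed first-order query, so the data complexity of verification is in $\mathrm{AC}^0$. For example, a running system can find all artifacts that can no longer terminate with a single query. On set-oriented models, this removes the exponential dependence on the data that [1] raises as a concern.

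### 4.6 Models of Fixed Height

**Theorem 4.7.** *For every fixed $h\ge1$, verification of FO(EX, EF) over set-oriented models of height $h$ is $\mathbf F_{\Omega_h}$-complete. The lower bound already holds for termination from a given snapshot.*

*Proof. Upper bound.* The algorithm of Theorem 4.6 builds one list for each occurrence of EF. Encode the members of each list by Lemma 4.4, and tag their root letters with the index of that occurrence. Then concatenate the lists in the order of their construction.

The resulting sequence is $\sqsubseteq$-bad. Within one list this follows from Lemma 4.4, and trees from different lists have different root letters. The alphabet has size at most exponential in the input size $n$, however large the successive values of $k$ become.

Between two insertions, the algorithm performs $O(n)$ operations from Lemmas 4.1 and 4.2. So there is a fixed increasing primitive recursive $g$ with the following property. If $m$ bounds $n$ and the time spent so far, then $g(m)$ bounds the total time up to the next insertion or the end, the size of the next encoded tree, and the size of the alphabet.

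Thus the tree with index $i$ has size at most $g^{i}(g(n))$. By (F2), the number $\ell$ of insertions is at most $F_{\Omega_h}(p(g(n)))$. The total time is at most $g^{\ell+1}(n)$, which is primitive recursive in $\ell$ and $n$. So the problem is in $\mathbf F_{\Omega_h}$.

*Lower bound.* We reduce from coverability and use (F1). The difficulty is that a rule acts on one path, while a task may select many. We therefore copy the tree before each rule, using the fact that creation is exact. Depth-first lossy copying is taken from [8, 9]. What we add is a universal precondition that keeps the copy sound when several subtrees are read at once.

The diagram is a chain $\mathsf{Sys},C_1,\dots,C_h$. Every object stores a label of the counter system. Non-root objects also have a status, which is *old*, *selected*, *open* or *closed*. The root stores finite control, including a depth $j$, and counts as both selected and open.

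A copying round starts with $j=0$ and with all non-root objects old. It uses the following tasks of the root.

- **down**$(q)$, for $j<h$, with parameter $P$. It requires that *every* selected object of depth $j$ has an old child in $P$ with label $q$. It selects all such children, creates one open child with label $q$ below the open object of depth $j$, and increments $j$.
- **up**, for $j>0$. It deletes the selected objects of depth $j$, closes the open object of depth $j$, and decrements $j$.
- **stop**. It deletes the old and selected children of the root, and ends the round.

After **stop**, only the root and the new objects remain. The open objects form a single path of length $j$ from the root.

We show that the copy embeds into the original. For a new object $u$, let $S(u)$ be the set selected when $u$ was created, and let $S(\mathit{root})=\{\mathit{root}\}$. If $u'$ is a child of $u$, then every $y\in S(u)$ has a child in $S(u')$, and that child has the label of $u'$. The sets $S(u')$ of distinct children $u'$ are disjoint, because only old objects can be selected. By induction from the leaves, the subtree of $u$ in the copy embeds into the original subtree of every $y\in S(u)$. Taking $u$ to be the root gives the embedding.

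Conversely, singleton parameters allow an exact copy with any prescribed path left open. One traverses the tree depth-first, visits each node of that path last among its siblings, and stops before leaving its final node.

After a round, the root applies a rule to the open path, with finitely many further tasks, and resets all statuses to old. The rules are monotone under $\sqsubseteq$. So the model can simulate every run exactly, and every tree that it produces between rounds embeds into a tree reachable in the counter system.

Between rounds, the root may instead check its own label against that of the target and execute the fixed sequence of **down** and **up** tasks that spells out the target. This sequence can be completed exactly when the target embeds into the current tree. It leads to a control state *bad*, in which no task is enabled.

The root is the only artifact, and it may terminate from every other control state. So termination fails exactly when the target is coverable. No task uses $\uparrow$, so the model is set-oriented. Since $\mathbf F_{\Omega_h}$ is closed under complement, the lower bound follows. ∎

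### 4.7 Relaxed Models

We finish by showing how close set-oriented models are to undecidability.

**Theorem 4.8.** *Termination becomes undecidable under each of the following relaxations.*

1. *Condition (S1) is dropped.*
2. *Condition (S2) is dropped.*
3. *Preconditions may apply a fixed first-order sentence $\theta$, with or without negation, to the part of the snapshot selected by a query. Here $\theta$ is any sentence that is not equivalent to a query evaluated at the root.*
4. *A task may move a set of objects to a newly created owner.*
5. *The diagram is any fixed diagram of many-to-one associations, with multiplicities $0..1$ and $*$, in which some class has two outgoing associations or the associations form a directed cycle. The root can access all instances, paths may follow associations both ways, and creation effects set the links of the new object by paths.*

*In addition:*

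6. *Verification over set-oriented models becomes undecidable if the logic has the until operator $\mathrm E[\varphi\,\mathrm U\,\psi]$.*

*In items 3 and 5, the model may add finite-domain attributes to the diagram.*

*Proof.* We reduce from the halting problem for 2-counter machines started on zero counters [20].

We begin with a set-oriented base model. The root stores the current instruction, and each unit of a counter is a child of class $\mathsf{Item}$ tagged with that counter. Increments create an item, and zero tests are emptiness tests. A decrement marks a nonempty set of items of the counter as selected, and a second task deletes them. The root is the only artifact, and it may terminate at every instruction except the halting one.

If every selection can be forced to be a singleton, termination fails exactly when the machine halts.

(1) Let the items select themselves during a decrement. An item tests that a lock on the root is free, and takes it in the same task. The root releases the lock when it deletes the selected item. Only (S1) is violated.

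(2) Let an item select itself during a decrement, under the additional precondition $\langle\uparrow\rangle\neg\langle\mathsf{Item}\rangle\mathit{selected}$. Only (S2) is violated.

(3) Let $\theta$ be $t$-definable. Suppose that duplicating a proper subtree never changes its truth value. Then $\theta$ agrees on $T$ and on the tree obtained from $T$ by replacing, from the leaves upwards, every proper subtree by $t$ copies. The $t$-type of the latter tree depends only on the $1$-type of $T$. So $\theta$ is $1$-definable. Every $1$-type is described by a query, which contradicts the assumption on $\theta$.

Hence there are snapshots $T_0,T_1,\dots$, where $T_m$ is $T_0$ with $m$ copies of a tree $S$ attached below an object $v$, such that $\theta$ distinguishes $T_n$ from $T_{n+1}$ for some $n\ge1$. All $T_m$ with $m\ge t$ have the same $t$-type, so we can take the largest such $n$.

Start from $T_{n-1}$, with $v$ marked. Represent each counter unit by a tagged copy of $S$ below $v$, built by a fixed sequence of creations. Apply $\theta$ to the initial objects together with the selected units. If $m\ge1$ units are selected, $\theta$ sees $T_{n-1+m}$. By the maximality of $n$, it has the value that it has on $T_n$ exactly when $m=1$.

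(4) Use the chain $\mathsf{Sys},\mathsf{Box},\mathsf{Item}$, and keep the counters in one distinguished box. A decrement moves the selected items into a fresh box. At the halting instruction, let the root terminate if some box other than the distinguished one contains at least two items. Termination then fails exactly when the halting instruction can be reached with singleton selections only. Deferred detection of a faulty simulation is also used in [14].

(5) As in the chain constructions of [1], the root maintains a simple path of objects and extends it before each increment.

If the diagram has a cycle, each new object refers to the previous end of the path, following the cycle backwards. If a class has two outgoing associations $f$ and $g$, the path alternates between objects of that class and the objects they refer to. To extend it, the root creates a new end object, and then a connector that refers to the old and the new end through $f$ and $g$. The roles of $f$ and $g$ alternate. In both cases, every path that sets a link has exactly one target.

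Each object stores its position modulo $3$. Each counter is a marker on one object, and its value is the position of that object. A marker moves to the unique neighbour with the next or the previous residue. The move passes through an auxiliary attribute, so that no task tests the marker attribute that it assigns. A counter is zero when its marker is on the first object. This simulation is exact.

(6) In the base model, $\mathrm E[\text{at most one item is selected}\ \mathrm U\ \text{halted}]$ holds initially exactly when the machine halts. ∎

## 5 Related Work

The decidability results of [1], and their development for case-centric processes in [2], rely on bounding the relevant data. This reduces verification to the state-bounded systems of [3]. Those results allow infinite data domains and fragments of the first-order $\mu$-calculus, so they are not special cases of ours. They do not cover artifacts with unbounded collections.

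Unbounded data are supported by hierarchical artifact systems [4], for linear-time properties, and by array-based relational artifact systems [5], for safety. The latter have decidable classes that include tree-like schemas and bulk updates. Soundness is also decidable for a class of object-centric workflow nets [6]. To our knowledge, none of these results combines exact universal conditions on unbounded nested collections with a property of the form AG EF.

The closest techniques come from parameterized verification. Separating reads from writes in order to obtain copycat behaviour is central to the work of Esparza, Ganty and Majumdar [13]. At height one and without pinned objects, our cover order is the order $\preceq_0$ used by Eichler, Jacobs and Weil-Kennedy [12]. They treat universal guards over populations whose size does not change during a run, and decide reachability of targets given by lower bounds and emptiness conditions.

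Van Bergerem et al. [14] decide nested reachability expressions with complement for immediate observation protocols with data. Their systems have two levels and existential observations, and create no agents. For flat lossy counter machines, decidability of logics with nested reachability operators is classical [15]. Theorem 4.6 handles arbitrary height, universal conditions, creation, deletion and quantification across time together.

Nested counter systems [8, 9] and rendez-vous systems on trees of bounded depth [10] select individual nodes and have no emptiness tests. The results cited for them concern coverability. Theorem 4.7 builds on [8], and shows that on set-oriented models the whole of FO(EX, EF) lies in the same complexity class as coverability for nested reset counter systems of the same height.

## 6 Conclusions

Unbounded cardinalities, shared writable objects, global queries and bidirectional navigation can coexist in a verifiable artifact model. On tree-shaped diagrams with fixed owners and finite-domain attributes, it suffices that tasks are set-oriented. Every FO(EX, EF) property, including artifact termination, is then a computable first-order query. The two conditions on reads and writes can be checked on each contract separately, and neither can be dropped.

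The cost of computing the query is enormous in the worst case, and Theorem 4.7 shows that this is unavoidable. It remains open which natural subclasses have elementary complexity, which comparisons over infinite data domains can be admitted, and whether tests beyond first-order logic, such as the parity of a collection, preserve decidability.
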